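# The Performance Gap Determines the Minimax Risk of Knowledge Sharing and Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of data from related tasks depends on what is known about their relation, and it has so far been worked out one assumption at a time. We give a single answer for all *convex* assumptions. These include bounds on discrepancy, Wasserstein distance or density ratio, task covariance models, and Baxter's model of learning to learn. Extending the performance gap of Wang et al. (2023), we define the *list gap*. We prove that, for every finite class $\mathcal H$ and bounded loss, it determines the minimax excess risk. At accuracy $\varepsilon$, the factors lost in risk and sample size are at most quadratic in $\log\log|\mathcal H|+\log(1/\varepsilon)$, whereas earlier general bounds were polynomially far apart. The upper bound is attained by an explicit gap minimization algorithm, $\mathsf{gapAnneal}$. For regression over any bounded convex class under any known covariate shift, the root minimax risk lies, up to absolute constants, between the maximum and the dyadic sum of a sequence of local entropy numbers.

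## 1 Introduction

A learner that is short of labels for one task often has labels for related ones. Transfer learning uses them to improve on a target task, and multitask learning uses them to improve on all tasks at once. Most guarantees in both areas add a complexity term to a distance between distributions. Wang et al. (2023) argued that, once labels are available, tasks should be compared by a *performance gap*: the amount lost when a model fitted to one task is used on another. They proposed gap minimization as a principle common to both areas. Their bounds, however, concern particular regularized algorithms and have no converse, and several still contain a discrepancy term.

This paper asks: *given an assumption on how the tasks are related, which quantity determines the best risk that any algorithm can guarantee?* We show that a performance gap does, whenever the assumption is convex. The original notion needs two changes. First, the gap is measured between two candidate descriptions of all the tasks. Second, when the data distributions of these descriptions are $r$ nats apart, about $e^r$ models may be tried, and the best one counts. The resulting quantity involves no learning algorithm, and the sample size enters it only as a scalar.

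The main work is in the upper bound. Suppose that $k$ nats of advice would identify a good model. The data can reveal at most $k$ nats about this advice, so at a typical time one more example says little about it. Now average the environments that share the same advice. By convexity the averages satisfy the assumption, and by the previous observation they are statistically close to one another. A small gap then supplies new advice of $k/2$ nats at a small cost in risk. After logarithmically many rounds, no advice is needed.

We turn this argument into an algorithm that solves one convex program per example. For the squared loss we obtain a sharper statement in terms of covering numbers. The results are statistical: the algorithm keeps a weight for every model, and we report no experiments.

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 states the characterization and its limits. Section 5 describes the algorithm, and Section 6 concludes. The proofs are in Appendix A.

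## 2 Related Work

### 2.1 Transfer learning

Discrepancy bounds (Ben-David et al., 2010; Mohri and Muñoz Medina, 2012; Mansour et al., 2021) give sufficient conditions for transfer. Matching rates are known for specific families, such as smooth classification (Kpotufe and Martinet, 2021; Cai and Wei, 2021) and regression over ellipsoids (Pathak et al., 2024). The moduli of transfer of Hanneke and Kpotufe (2024) unify many notions of relatedness. Their rates are tight in the worst case over problems with a given modulus, but a modulus can misjudge a particular problem by a polynomial factor (Remark 9).

### 2.2 Multitask learning

Baxter (2000), Maurer et al. (2016) and Tripuraneni et al. (2020) bound the benefit of a shared representation. Hanneke and Kpotufe (2022), Hanneke and Xu (2026) and Chakraborty and Maity (2026) show that adapting to unknown relatedness can be impossible or costly. Such adaptation problems are generally not convex, and our results complement theirs.

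### 2.3 General minimax theory

Two extreme cases are understood. A single linear functional over a convex family is governed by a two-point modulus (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009). Estimation in the metric of the data is governed by metric entropy (Birgé, 1983; Yang and Barron, 1999; Neykov, 2023). Transfer falls between them, since the goal is high-dimensional and the loss is not the metric of the data. In this range, near-optimal estimators are known for structured sets such as ellitopes (Juditsky and Nemirovski, 2018).

The closest work concerns the decision-estimation coefficient (Foster et al., 2021, 2022, 2023). For convex families, Chen et al. (2024) place the sample complexity, roughly, between the maximum and the product of two terms. One comes from that coefficient, and the other is the logarithm of a global fractional covering number. Their theory allows interaction, which ours does not. For independent samples, Theorem 3 reduces this polynomial uncertainty to a logarithmic one. To our knowledge, no such characterization was known.

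Several tools are borrowed. Conditioning on a good action and applying the chain rule is due to Russo and Van Roy (2016). Compressing that action appears in Dong and Van Roy (2018), and chaining of mutual information in Asadi et al. (2018). Obtaining an update from a minimax problem follows Lattimore and Szepesvári (2020), Lattimore and György (2021) and Xu and Zeevi (2023). The new step is to compress repeatedly and locally, which makes the upper bound meet the lower one.

## 3 Preliminaries

### 3.1 Problem Settings

Let $\mathcal Z$ be a finite set of examples and $\mathcal H$ a finite set of at least two models. An *environment* $\theta$ specifies a distribution $P_\theta$ on $\mathcal Z$ and a risk $\mathcal L_\theta:\mathcal H\to[0,1]$. The learner knows that $\theta$ belongs to a set $\Theta$. Unless stated otherwise, we assume that the problem is **convex**: $\Theta$ is a convex set, and $P_\theta$ and $\mathcal L_\theta(h)$ are affine in $\theta$.

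Neither the loss nor the model class needs to be convex. No bound depends on $|\mathcal Z|$. An infinite class can be replaced by any finite subset containing a nearly optimal model for every $\theta$.

In transfer learning, $\theta=(\mathcal D_0,\dots,\mathcal D_K)$ lists a target and $K$ sources. An example is a triple $(k,x,y)$, where $k$ is drawn with known probability $w_k$ and $(x,y)\sim\mathcal D_k$. The risk is the expected loss under $\mathcal D_0$. We allow $w_0=0$, and unlabeled data can be included as further values of $k$. In multitask learning, a model is a tuple of predictors and the risk is averaged over the tasks. Each of the following assumptions defines a convex $\Theta$, as does any combination of them:

- an upper bound on the $\mathcal Y$-discrepancy, $\mathcal H$-divergence, Wasserstein distance or an $f$-divergence between tasks;
- a density ratio bound $\mathcal D_0\le B\,\mathcal D_k$;
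- an upper bound on the target excess risk of a given source hypothesis;
- with known input marginals, covariate shift or any convex constraint on the regression functions, such as a bound on a parameter sharing, task covariance or trace norm regularizer.

Learning to learn (Baxter, 2000) is also convex. There $\theta$ is an arbitrary distribution over tasks, and an example is a whole training set from a random task. A model is a representation, and its risk is the average over tasks of the best risk attainable on top of it.

The excess risk is $\mathcal E_\theta(h)=\mathcal L_\theta(h)-\min_{h'}\mathcal L_\theta(h')$. We extend $\mathcal L_\theta$ and $\mathcal E_\theta$ linearly to the set $\Delta(\mathcal H)$ of distributions on $\mathcal H$. A learner maps $N$ independent examples from $P_\theta$ to a possibly random model $\hat h$. The minimax risk is
$$R_N=\inf_{\hat h}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\,\mathcal E_\theta(\hat h).$$
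We write $\mathrm{KL}(\theta\|\bar\theta)$ for the Kullback–Leibler divergence $\mathrm{KL}(P_\theta\|P_{\bar\theta})$. In the transfer setting it equals $\sum_k w_k\mathrm{KL}(\mathcal D_k\|\bar{\mathcal D}_k)$. Unmarked logarithms are natural.

### 3.2 Definitions

**Definition 1 (List gap).** The list gap at sample size $N$ is
$$\nabla_N=\sup_{\bar\theta\in\Theta,\ M\in\mathbb N}\ \ \inf_{p\in\Delta(\mathcal H)}\ \ \sup_{\theta\in\Theta:\ N\,\mathrm{KL}(\theta\|\bar\theta)\le\log 2M}\ \ \mathbb E\min_{1\le i\le M}\mathcal E_\theta(h_i),$$
where $h_1,\dots,h_M$ are drawn independently from $p$.

Here $p$ is a randomized model fitted to the reference environment $\bar\theta$. If $M=1$ and $p$ is the optimal model $h_{\bar\theta}$, the innermost term is $\mathcal L_\theta(h_{\bar\theta})-\mathcal L_\theta(h_\theta)$. This is the population form of the one-sided gap of Wang et al. (2023).

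A variant replaces the list by fine-tuning: the model may move as far as the data did.

**Definition 2 (Gap bound).** A function $\varphi:\Theta\to\mathbb R$ is an *$N$-gap bound* if for every $\bar\theta\in\Theta$ there is $p\in\Delta(\mathcal H)$ with the following property. For every $\theta\in\Theta$, some $\rho\in\Delta(\mathcal H)$ satisfies
$$\mathrm{KL}(\rho\|p)\le N\,\mathrm{KL}(\theta\|\bar\theta)\qquad\text{and}\qquad\mathcal E_\theta(\rho)\le\varphi(\theta).$$

## 4 Main Results

### 4.1 Transfer and Multitask Learning with General Losses

Fix $\varepsilon\in(0,\frac12]$ and put
$$\Lambda=3+\big\lceil\log_2\big(\varepsilon^{-2}\log|\mathcal H|\big)\big\rceil .$$

**Theorem 3.** For every convex problem and every $N\ge1$,
$$R_N\ \ge\ \frac{\nabla_{16\Lambda N}-\varepsilon}{9\Lambda}\qquad\text{and}\qquad R_{2\Lambda^2N}\ \le\ \Lambda\nabla_N+(\Lambda+2)\varepsilon .$$

**Remark 4.** Let $N_\nabla(\alpha)$ be the least $N$ with $\nabla_N\le\alpha$. Excess risk $\varepsilon$ requires at least $N_\nabla(10\Lambda\varepsilon)/(16\Lambda)$ examples, and excess risk $3\Lambda\varepsilon$ is attained with $2\Lambda^2N_\nabla(\varepsilon)$ examples. No separate discrepancy or complexity term appears. The term $M=1$ of Definition 1 is a non-interactive version of the constrained decision-estimation coefficient of Foster et al. (2023). Upper bounds based on that term alone pay a global complexity such as $\log|\mathcal H|$ in sample size.

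The next theorem loses fewer logarithms and allows the guarantee to depend on the environment.

**Theorem 5.** Consider a convex problem and a function $\varphi:\Theta\to\mathbb R$.

(a) If some learner with $N$ examples has $\mathbb E_\theta\mathcal E_\theta(\hat h)\le\varphi(\theta)$ for all $\theta$, then $\varphi$ is an $N$-gap bound.

(b) If $\varphi$ is a convex $N$-gap bound, then $\mathsf{gapAnneal}$ uses $2\Lambda N$ examples and satisfies
$$\mathbb E_\theta\,\mathcal E_\theta(\hat h)\le\Lambda\varphi(\theta)+2\varepsilon\qquad\text{for all }\theta\in\Theta .$$

**Remark 6.** A constant plus a discrepancy is a convex function of $\theta$. So any guarantee of this familiar form that holds for some algorithm also holds for gap minimization, up to logarithmic factors.

Theorem 5 also applies when task $k$ supplies exactly $n_k=w_kN$ examples. The proof of (a) is unchanged. For (b), let $a\ge2\Lambda$. By the Chernoff bound, $6an_k$ examples from each task suffice to simulate the random draws, except with probability $(K+1)2^{-6a}$.

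### 4.2 Regression under Arbitrary Covariate Shift

Let the tasks have arbitrary known marginals $\mu_0,\dots,\mu_K$ on a finite input space. Let $\mathcal F$ be a compact convex set of tuples $f=(f_0,\dots,f_K)$ with $|f_k|\le\frac12$. Responses lie in $[-1,1]$ and have conditional mean $f_k(x)$ for an unknown $f\in\mathcal F$. The data define the seminorm
$$\|f\|_S^2=\sum_kw_k\|f_k\|^2_{L_2(\mu_k)} .$$
The error is measured in any seminorm $\|\cdot\|_T$ given by a positive semidefinite quadratic form. For transfer, $\|f\|_T=\|f_0\|_{L_2(\mu_0)}$. Let $R_N^{\rm sq}$ be the minimax value of $\mathbb E\|\hat f-f\|_T^2$.

**Definition 7 (List gap for regression).** For an integer $k\ge1$, let
$$B(g,k)=\{f\in\mathcal F:N\|f-g\|_S^2\le k\}.$$
Let $e_k$ be the infimum of the radii $e$ such that, for every $g\in\mathcal F$, the set $B(g,k)$ can be covered by $2^{k-1}$ balls of $\|\cdot\|_T$-radius $e$.

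**Theorem 8.** With $J=\lceil\log_2N\rceil$,
$$\frac1{16}\sup_{k\ge1}e_k\ \le\ \sqrt{R_N^{\rm sq}}\ \le\ 7\sum_{j=0}^{J}e_{2^j}.$$
The same bounds hold in the Gaussian sequence model, where one observes $f+N^{-1/2}\xi$ with $\xi$ standard normal. There $\mathcal F\subset\mathbb R^d$ is any compact convex set, $\|\cdot\|_S$ is the Euclidean norm, and $J\ge0$ is any integer with $2^J\ge N\operatorname{diam}_S(\mathcal F)^2$.

**Remark 9.** The two sides differ by a factor $O(J+1)$. They differ by a constant when $e_{2^j}$ decays geometrically on both sides of its maximum. The Gaussian statement covers estimation of any linear image of a convex body under squared Euclidean loss.

The intermediate values of $k$ are essential. Let $f_0=f_1$ be an arbitrary function on $d$ points, and take $N\ge d^2$ examples from a uniform source. Let the target be the equal mixture of the source and the uniform distribution on $\sqrt d$ of the points. Each point is seen about $N/d$ times, so the minimax risk has order $d/N$. Now consider the modulus $\sup\{\|f-g\|_T^2:\|f-g\|_S^2\le r\}$. At the two-point radius $r=1/N$ it has order $\sqrt d/N$. At the estimation radius $r=d/N$ it has order $d^{3/2}/N$. Both miss by a factor $\sqrt d$.

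### 4.3 Limits of the Characterization

**Proposition 10.** (a) For every $d$ there is a non-convex $\Theta$ with $|\mathcal H|=2$ such that $\nabla_N\le2^{-N}$ and $R_N\ge\frac12-N^2/d$ for all $N$.

(b) For every $N\ge2$ there is a problem as in Section 4.2 with $R_N^{\rm sq}\ge\frac1{16}$ and $\sup_ke_k^2\le C/\log N$, where $C$ is an absolute constant.

Thus convexity cannot be dropped from Theorem 3, and the sum in Theorem 8 cannot be replaced by the maximum.

## 5 Algorithmic Instantiation

The algorithm uses a smooth version of the best risk in a list. For a temperature $\tau>0$, define
$$F_\tau(p,\theta)=-\tau\log\sum_hp(h)e^{-\mathcal L_\theta(h)/\tau}=\min_{\rho\in\Delta(\mathcal H)}\big\{\mathcal L_\theta(\rho)+\tau\,\mathrm{KL}(\rho\|p)\big\}.\tag{1}$$
The second equality is the Gibbs variational principle. The first form shows that $F_\tau$ is convex in $p$, and the second that it is concave in $\theta$.

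At low temperature, $F_\tau$ is small as soon as $p$ gives a little mass to a good model. At high temperature, it is close to the risk of a single draw from $p$. The aim is therefore to raise the temperature while keeping $F_\tau$ small.

Given current weights $q\in\Delta(\mathcal H)$, the algorithm chooses a proposal $p\in\Delta(\mathcal H)$ and an update rule $u$, which assigns new weights $u(\cdot|z)\in\Delta(\mathcal H)$ to each example $z$. It scores them by
$$\Psi_{q,\tau}(p,u;\theta,h)=F_{2\tau}(p,\theta)-\mathcal L_\theta(h)-\varphi(\theta)-2\tau N\sum_zP_\theta(z)\log\frac{u(h|z)}{q(h)} .$$
The first two terms form the performance gap between the proposal and a competitor $h$. The last term rewards raising the weight of that competitor. A small score means that either the gap is small or the next example is expected to favor $h$.

> **Algorithm 1: $\mathsf{gapAnneal}$**
>
> **Input:** $\Theta$, $N$, $\varepsilon$, and a convex function $\varphi$.
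>
> 1. Let $q$ be uniform on $\mathcal H$, and let $\tau=\varepsilon/\log|\mathcal H|$.
> 2. Repeat for $\Lambda$ stages:
>    - For $t=1,\dots,2N$: let $(p_t,u_t)$ minimize $\sup_{\theta\in\Theta,\ h\in\operatorname{supp}q}\Psi_{q,\tau}(p,u;\theta,h)$, draw a new example $z_t$, and set $q\leftarrow u_t(\cdot|z_t)$.
>    - Set $q\leftarrow\frac1{2N}\sum_tp_t$ and $\tau\leftarrow2\tau$.
>
> **Output:** $\hat h\sim q$.

**Proposition 11.** Let $\varphi$ be a convex $N$-gap bound. If a stage starts from $(q,\tau)$ and ends with weights $q'$, then for every $\theta\in\Theta$,
$$\mathbb E_\theta\,F_{2\tau}(q',\theta)\le F_\tau(q,\theta)+\varphi(\theta).$$

**Remark 12.** Each step is a convex program in $|\mathcal H|(|\mathcal Z|+1)$ variables, whereas a general learner is a table with $|\mathcal H||\mathcal Z|^N$ entries. Adding a constant to $\varphi$ does not change the minimizers. To attain the upper bound of Theorem 3, one runs the algorithm with $\varphi=0$ and with $\Lambda N$ in place of $N$. The value of the gap need not be known.

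## 6 Conclusion

Under any convex assumption on how tasks are related, the minimax risk is determined up to logarithmic factors by a performance gap, and an algorithm that minimizes this gap attains it. Three questions remain open. We do not know whether logarithmic losses are needed in both the risk and the sample size. The proof does not cover learners that choose which task to sample next. It would also be useful to identify classes for which $\mathsf{gapAnneal}$ can be run without enumerating the models.

## Appendix A. Proof of Theoretical Results

We use throughout that $\Lambda\ge3+\log_2(1/\varepsilon)\ge4$. In particular, $e^{-\Lambda}\le\varepsilon$.

### A.1 A Minimax Lemma

The following form of the minimax theorem is standard.

**Lemma 13.** Let $C$ be a compact subset of a topological vector space, and let $C^\circ\subseteq C$ be nonempty and convex. Let $g_i:C\to(-\infty,\infty]$ be lower semicontinuous functions that are finite and convex on $C^\circ$. Suppose that $\inf_{C^\circ}\sum_i\pi_ig_i\le c$ for every finitely supported probability vector $\pi$. Then some $x\in C$ has $g_i(x)\le c$ for all $i$.

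*Proof.* Fix a finite set $I$ of indices and $\eta>0$. The set
$$\{v\in\mathbb R^I:\text{ some }x\in C^\circ\text{ has }g_i(x)\le v_i\text{ for all }i\in I\}$$
is convex. If it missed $(-\infty,c+\eta)^I$, a separating hyperplane would give a probability vector $\pi$ with $\sum_i\pi_ig_i\ge c+\eta$ on $C^\circ$, which is excluded. Hence the closed sets $\{g_i\le c+\eta\}$, over all $i$ and $\eta$, have the finite intersection property. By compactness they have a common point. ∎

### A.2 $\mathsf{gapAnneal}$

**Lemma 14.** If $\varphi$ is a convex $N$-gap bound, then for all $q$ and $\tau$,
$$\min_{p,u}\ \sup_{\theta\in\Theta,\ h\in\operatorname{supp}q}\Psi_{q,\tau}(p,u;\theta,h)\le0 .$$

*Proof.* The pairs $(p,u)$ form a compact set $C$ on which each $\Psi_{q,\tau}(\cdot\,;\theta,h)$ is lower semicontinuous, so the minimum is attained. These functions are finite and convex on the subset $C^\circ$ where $u$ is strictly positive. We verify the hypothesis of Lemma 13 with $c=0$.

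Let $(\theta,h)$ have any finitely supported law on $\Theta\times\operatorname{supp}q$, and given $(\theta,h)$ let $z\sim P_\theta$. Put
$$\theta_h=\mathbb E[\theta\mid h],\qquad\bar\theta=\mathbb E\,\theta .$$
These points lie in $\Theta$ by convexity. Since $P_\theta$ is affine in $\theta$, the law of $z$ given $h$ is $P_{\theta_h}$, and its marginal law is $P_{\bar\theta}$.

Let $u(\cdot|z)$ be the conditional law of $h$ given $z$. Writing $I$ for mutual information,
$$\mathbb E\log\frac{u(h|z)}{q(h)}=I(h;z)+\mathrm{KL}(\mathrm{law}(h)\|q)\ \ge\ I(h;z)=\mathbb E\,\mathrm{KL}(\theta_h\|\bar\theta).\tag{2}$$
Let $p$ be the distribution that Definition 2 assigns to $\bar\theta$. Insert into (1) the $\rho$ that it assigns to $\theta_h$. This gives
$$F_{2\tau}(p,\theta_h)\le\min_{h'}\mathcal L_{\theta_h}(h')+\varphi(\theta_h)+2\tau N\,\mathrm{KL}(\theta_h\|\bar\theta).\tag{3}$$
For fixed $h$, the function $\theta\mapsto F_{2\tau}(p,\theta)-\mathcal L_\theta(h)-\varphi(\theta)$ is concave. Jensen's inequality given $h$, together with (2) and (3), yields
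$$\mathbb E\,\Psi_{q,\tau}(p,u;\theta,h)\le\mathbb E\Big[F_{2\tau}(p,\theta_h)-\mathcal L_{\theta_h}(h)-\varphi(\theta_h)-2\tau N\,\mathrm{KL}(\theta_h\|\bar\theta)\Big]\le0 .$$
Mixing $u$ with a fraction $\delta$ of the uniform distribution moves $(p,u)$ into $C^\circ$. It raises the left side by at most $-2\tau N\log(1-\delta)$, which tends to zero with $\delta$. ∎

*Proof of Proposition 11.* Fix $\theta$. Let $q_1=q$ and $q_{t+1}=u_t(\cdot|z_t)$. By Lemma 14, every $h\in\operatorname{supp}q_t$ satisfies
$$F_{2\tau}(p_t,\theta)\le\mathcal L_\theta(h)+\varphi(\theta)+2\tau N\ \mathbb E_\theta\Big[\log\frac{q_{t+1}(h)}{q_t(h)}\ \Big|\ z_1,\dots,z_{t-1}\Big].\tag{4}$$
In particular $q_{t+1}(h)>0$ almost surely. So (4) holds at every step for every $h\in\operatorname{supp}q$.

Let $\rho$ attain the minimum in (1) for $F_\tau(q,\theta)$. It is supported on $\operatorname{supp}q$. Average (4) over $h\sim\rho$ and over $t$, and take expectations. The logarithms telescope, and convexity of $F_{2\tau}$ in its first argument gives
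$$\mathbb E_\theta F_{2\tau}(q',\theta)\le\mathcal L_\theta(\rho)+\varphi(\theta)+\tau\big(\mathrm{KL}(\rho\|q)-\mathbb E_\theta\mathrm{KL}(\rho\|q_{2N+1})\big)\le F_\tau(q,\theta)+\varphi(\theta).\qquad∎$$

*Proof of Theorem 5.* (a) Let $p$ and $\rho$ be the laws of the learner's output under $\bar\theta$ and $\theta$. Then $\mathcal E_\theta(\rho)\le\varphi(\theta)$, and the data processing inequality gives $\mathrm{KL}(\rho\|p)\le N\,\mathrm{KL}(\theta\|\bar\theta)$.

(b) At the start, $F_\tau(q,\theta)\le\min_h\mathcal L_\theta(h)+\tau\log|\mathcal H|=\min_h\mathcal L_\theta(h)+\varepsilon$. Apply Proposition 11 to each stage, conditionally on the earlier ones. The final pair $(q,\tau)$ satisfies
$$\mathbb E_\theta F_\tau(q,\theta)\le\min_h\mathcal L_\theta(h)+\varepsilon+\Lambda\varphi(\theta).$$
The final temperature is $2^\Lambda\varepsilon/\log|\mathcal H|\ge1/\varepsilon$. Since risks lie in $[0,1]$, Hoeffding's lemma gives $\mathcal L_\theta(q)\le F_\tau(q,\theta)+1/(8\tau)\le F_\tau(q,\theta)+\varepsilon$. ∎

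### A.3 The List Gap

*Proof of the upper bound in Theorem 3.* By Theorem 5(b), it suffices to show that the constant $\nabla_N+\varepsilon$ is a $\Lambda N$-gap bound.

Fix $\bar\theta$. For $k\ge0$, let $p_k$ attain the infimum in Definition 1 for $M=2^k$. It exists by lower semicontinuity. Put
$$p=(1-\varepsilon)p_0+\varepsilon\sum_{k\ge1}2^{-k}p_k .$$
Given $\theta$, let $r=N\,\mathrm{KL}(\theta\|\bar\theta)$. If $r\le\log2$, take $\rho=p$, which has $\mathcal E_\theta(\rho)\le\nabla_N+\varepsilon$. If $r=\infty$, let $\rho$ be an optimal model.

Otherwise, choose $k\ge1$ with $k\log2<r\le(k+1)\log2$. Let $\rho$ be the law of the best, under $\mathcal L_\theta$, of $2^k$ independent draws from $p_k$. Then $\mathcal E_\theta(\rho)\le\nabla_N$. Also $\rho\le2^kp_k\le4^kp/\varepsilon$ pointwise, so
$$\mathrm{KL}(\rho\|p)\le2k\log2+\log(1/\varepsilon)\le\big(2+\log_2(1/\varepsilon)\big)r\le\Lambda r .\qquad∎$$

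*Proof of the lower bound in Theorem 3.* Take any learner with $N$ examples, and let $R$ be its worst-case excess risk. Fix $\bar\theta$ and $M$, and let $p$ be the law of its output under $\bar\theta$. Let $\theta$ satisfy
$$r:=N\,\mathrm{KL}(\theta\|\bar\theta)\le\frac{\log2M}{16\Lambda}.$$
We must show that the best of $M$ draws from $p$ has expected excess risk at most $9\Lambda R+\varepsilon$ under $\theta$. Let $\rho$ be the law of the output under $\theta$. Then $\mathrm{KL}(\rho\|p)\le r$, $\mathcal E_\theta(\rho)\le R$ and $\mathcal E_{\bar\theta}(p)\le R$.

*Case $M\ge32\Lambda^2$.* Let $G=\{h:\mathcal E_\theta(h)\le2R\}$. Markov's inequality gives $\rho(G)\ge\frac12$, and data processing gives $r\ge\frac12\log(1/p(G))-\log2$. Hence
$$p(G)\ge\tfrac14e^{-2r}\ge(32M)^{-1/2}.$$
All $M$ draws miss $G$ with probability at most $e^{-\sqrt{M/32}}\le e^{-\Lambda}\le\varepsilon$. The expected minimum is therefore at most $2R+\varepsilon$.

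*Case $M<32\Lambda^2$.* Now $r\le\log(8\Lambda)/(8\Lambda)\le\frac18$. It suffices to bound the excess risk $\mathcal E_\theta(p)$ of one draw. We first bound it at the intermediate environment $\theta'=\bar\theta+(\theta-\bar\theta)/\Lambda\in\Theta$.

For $x\ge0$,
$$\Big(1+\frac{x-1}\Lambda\Big)^{-\Lambda}\le1-(x-1)+8(x\log x-x+1).\tag{5}$$
Indeed, the two sides have the same value and slope at $x=1$. The second derivative of the right side is $8/x$. That of the left side is $(1+\frac1\Lambda)(1+\frac{x-1}\Lambda)^{-\Lambda-2}$. For $x\ge1$ this is at most $5/(4x)$, by Bernoulli's inequality. For $x\le1$ it is at most $\frac54(\frac43)^6<8$.

Let $W=\prod_{i\le N}P_{\bar\theta}(z_i)/P_{\theta'}(z_i)$. Apply (5) with $x=P_\theta(z)/P_{\bar\theta}(z)$, which has mean one under $P_{\bar\theta}$. This gives
$$\mathbb E_{\bar\theta}W^\Lambda\le\big(1+8\,\mathrm{KL}(\theta\|\bar\theta)\big)^N\le e^{8r}\le e .$$
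So under $\bar\theta$, the event $W>e^2$ has probability at most $e^{1-2\Lambda}$. Changing measure to $\theta'$ on its complement,
$$\mathcal E_{\theta'}(p)=\mathbb E_{\bar\theta}\,\mathcal E_{\theta'}(\hat h)\le e^2R+e^{1-2\Lambda}.\tag{6}$$

By Pinsker's inequality, $p$ and $\rho$ are within total variation distance $\frac14$. Let $\nu$ be the probability distribution proportional to $\min(p,\rho)$. Then $\nu\le\frac43\min(p,\rho)$, so $\mathcal E_\theta(\nu)$ and $\mathcal E_{\bar\theta}(\nu)$ are at most $\frac43R$. Since $\mathcal L_\theta=\Lambda\mathcal L_{\theta'}-(\Lambda-1)\mathcal L_{\bar\theta}$, inequality (6) gives
$$\begin{aligned}
\mathcal E_\theta(p)&=\mathcal E_\theta(\nu)+\Lambda\big[\mathcal L_{\theta'}(p)-\mathcal L_{\theta'}(\nu)\big]+(\Lambda-1)\big[\mathcal L_{\bar\theta}(\nu)-\mathcal L_{\bar\theta}(p)\big]\\
&\le\mathcal E_\theta(\nu)+\Lambda\,\mathcal E_{\theta'}(p)+(\Lambda-1)\,\mathcal E_{\bar\theta}(\nu)\\
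&\le\Lambda\big(e^2+\tfrac43\big)R+\Lambda e^{1-2\Lambda}\ \le\ 9\Lambda R+\varepsilon .\qquad∎
\end{aligned}$$

### A.4 Regression

*Proof of Theorem 8.* Randomly rounding a response to $\pm1$ preserves its mean, so it suffices to treat responses in $\{\pm1\}$. The law $P_f$ of an example is then affine in $f$. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ give
$$\tfrac12\|f-g\|_S^2\le\mathrm{KL}(P_f\|P_g)\le\tfrac43\|f-g\|_S^2 .\tag{7}$$

*Lower bound.* Let $0<a<e_k$. By greedy selection, some $B(g,k)$ contains $M=2^{k-1}+1$ points at pairwise $T$-distance more than $a$. Shrink them toward $g$ by the factor $\frac14$. The new points lie in $\mathcal F$ and are more than $a/4$ apart. By (7), each of their $N$-sample laws has divergence at most $k/12$ from that of $g$.

Suppose a test identifies a uniformly chosen point with probability $s$. Data processing gives $\mathrm{kl}(s,1/M)\le k/12$, where $\mathrm{kl}$ is the binary divergence. On the other hand, $\mathrm{kl}(\frac34,1/M)\ge k/8$. Its values for $k=1,2$ exceed $0.13$ and $0.36$, and for $k\ge3$ it is at least $\frac34(k-1)\log2-0.57$. Therefore $s<\frac34$.

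Rounding an estimator to the nearest point gives a test. So every estimator has error at least $a/8$ with average probability at least $\frac14$, and $R_N^{\rm sq}\ge a^2/256$.

*Upper bound.* Choose numbers $a_j>e_{2^j}$ for $0\le j\le J$, and let $\sigma=\sum_ja_j$ and $\lambda_j=a_j/\sigma$. The estimators with values in $\mathcal F$ form a compact convex set, on which each risk is convex and continuous. By Lemma 13, it suffices to show that the Bayes risk is at most $49\sigma^2$ for every finitely supported prior on $\mathcal F$. Let $f$ be drawn from such a prior.

We run stages $j=J,J-1,\dots,0$. Before stage $j$ we have the observations $Y$ revealed so far. We also have an *advice* variable $A$, which is a function of $(f,Y)$ with Shannon entropy $H(A)\le3\cdot2^j$. We track
$$\Phi=\mathbb E\,\big\|f-\mathbb E[f\mid Y,A]\big\|_T^2 .$$
Since $2^J\ge N$, every ball $B(g,2^J)$ equals $\mathcal F$. Initially $Y$ is empty, and $A$ is the index of a ball containing $f$ in a cover of $\mathcal F$ by $2^{2^J-1}$ balls of radius $a_J$. The entropy bound holds, and $\Phi\le a_J^2$.

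In stage $j$, put $n=\lfloor\lambda_jN\rfloor$. Draw $t$ uniformly from $\{0,\dots,n\}$ and reveal $t$ fresh examples. Let $Y'$ consist of $Y$, $t$ and these examples, and set
$$v=\mathbb E[f\mid Y',A],\qquad g=\mathbb E[f\mid Y'] .$$
Both lie in $\mathcal F$. One further example would have law $P_v$ given $(Y',A)$, and law $P_g$ given $Y'$. By the chain rule for mutual information,
$$\mathbb E\,\mathrm{KL}(P_v\|P_g)=\frac1{n+1}\sum_{i=0}^{n}I(A;z_{i+1}\mid Y,z_1,\dots,z_i)\le\frac{H(A)}{\lambda_jN}.$$
With $b=6/\lambda_j$, inequality (7) gives
$$\mathbb E\,N\|v-g\|_S^2\le\frac{2H(A)}{\lambda_j}\le b\,2^j .\tag{8}$$
Let $s$ be the least positive integer with $N\|v-g\|_S^2\le sb2^j$. By (8), $\mathbb Es\le2$. Since $sb\ge1$, convexity gives
$$v'=g+\frac{v-g}{\sqrt{sb}}\in B(g,2^j).$$

Suppose $j\ge1$. Fix, for each $g$, a cover of $B(g,2^j)$ by $2^{2^j-1}$ balls of radius $a_j$. The new advice $A'$ consists of $s$ and the index of the first ball containing $v'$. Let $c$ be the center of that ball, and put $\hat v=g+\sqrt{sb}\,(c-g)$. Then
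$$\|\hat v-v\|_T^2\le sb\,a_j^2 .$$
The point $\hat v$ is a function of $(Y',A')$, and it is also a function of $(Y',A)$. The first fact gives the first inequality below, and the second gives the equality:
$$\Phi_{\rm new}\le\mathbb E\|f-\hat v\|_T^2=\mathbb E\|f-v\|_T^2+\mathbb E\|v-\hat v\|_T^2\le\Phi+2ba_j^2=\Phi+12a_j\sigma .$$
A positive integer variable with mean at most $2$ has entropy at most $2\log2$. Hence $H(A')\le(2^j+1)\log2\le3\cdot2^{j-1}$, as the next stage requires.

In stage $j=0$, output $g$, which uses no advice. Both $v'$ and $g$ lie in $B(g,1)$, which fits in one ball of radius $a_0$. So $\|v-g\|_T^2\le4sba_0^2$, and the same decomposition gives $\mathbb E\|f-g\|_T^2\le\Phi+48a_0\sigma$.

At most $\sum_j\lfloor\lambda_jN\rfloor\le N$ examples were revealed. The Bayes risk is therefore at most $a_J^2+48\sigma^2\le49\sigma^2$. Let each $a_j$ decrease to $e_{2^j}$.

*Gaussian model.* The divergence between the laws of the observation is $N\|f-g\|_S^2/2$, so the lower bound is unchanged.

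For the upper bound, the observation is equivalent to the path $X_t=tf+\beta_t$ on $[0,N]$, where $\beta$ is standard Brownian motion. Stage $j$ reveals fresh increments for a time uniform on $[0,\lambda_jN]$. We use the identity of Guo et al. (2005):
$$I(f;X_{[0,T]})=\tfrac12\int_0^T\mathbb E\big\|f-\mathbb E[f\mid X_{[0,t]}]\big\|_S^2\,dt .$$
Apply it to the fresh increments conditionally on $Y$ and conditionally on $(Y,A)$, and subtract. With $T=\lambda_jN$, this gives
$$\tfrac12\lambda_jN\,\mathbb E\|v-g\|_S^2=I(A;X_{[0,T]}\mid Y)\le H(A),$$
which is (8). Lemma 13 still applies, because the $\mathcal F$-valued estimators form a weakly compact convex subset of Gaussian $L_2$, on which the risks are weakly lower semicontinuous. The rest of the proof is the same. ∎

### A.5 Limits

*Proof of Proposition 10.* (a) The source is uniform either on all of $\{1,\dots,2d\}$ or on a subset of size $d$. The target, from which no data are drawn, has constant label $0$ in the first case and $1$ in the second. Let $\mathcal H=\{0,1\}$, with the zero-one loss.

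Distinct environments have divergence at least $\log2$. For $M<2^{N-1}$, every ball in Definition 1 is thus a single point and has gap zero. For larger $M$, the uniform $p$ has gap $2^{-M}\le2^{-N}$.

Now draw the subset uniformly at random. Conditioned on containing no repeated point, the sample has the same law in both cases. A repetition has probability at most $N^2/(2d)$ in either case. Hence $R_N\ge\frac12-N^2/d$.

(b) Let $f_0=f_1$ range over $[-\frac12,\frac12]^N$, and let all examples come from a source that is uniform on the $N$ points. The target gives point $i$ mass $1/(iS_N)$, where $S_N=\sum_{i\le N}1/i$. Each point is unobserved with probability at least $\frac14$. A prior with independent uniform values in $\{\pm\frac12\}$ therefore gives $R_N^{\rm sq}\ge\frac1{16}$.

The set $B(g,k)$ lies in a Euclidean ball of radius $\sqrt k$. Also $\|f\|_T=S_N^{-1/2}\|Df_0\|_2$, where $D$ is diagonal with entries $d_i=i^{-1/2}$. By Carl and Stephani (1990, Proposition 1.3.2), the image of the unit ball under a diagonal map with nonincreasing nonnegative entries is covered by $n$ balls of radius
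$$6\sup_m n^{-1/m}(d_1\cdots d_m)^{1/m}.$$
Here $(d_1\cdots d_m)^{1/m}\le\sqrt{e/m}$, so for $n=2^{k-1}$ this radius is $O(k^{-1/2})$. Hence $e_k=O(S_N^{-1/2})$ for all $k$. ∎
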